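\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\val}{\operatorname{val}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Worst-Case Tolerance to Local-Credit Error\\Is Factorially Small in Team Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized actors trained from local Q/V heads follow the team gradient only approximately. Bui, Mai and Nguyen bound the error of one update by a compatibility error $\varepsilon$, with no dependence on team size. We determine how small $\varepsilon$ must be to protect an entire training run of unrestricted length. In our setting, $n$ agents each make one binary decision, the outcome is an arbitrary Boolean function, and the actors follow population natural gradients from an exactly calibrated score. The worst-case tolerance is $n^{-(1+o(1))n}$. No run loses more than $3n2^nn!\,\varepsilon$ in success probability. Conversely, on a suitable nonmonotone task and from a suitable initial policy, time-dependent errors of size $n^{-(1-o(1))n}$ lower success from $99\%$ to $1\%$, while every action probability stays in $[0.49,0.51]$. A fixed error of size $n^{-\Omega(n)}$ can produce a periodic orbit, which is not attracting, that passes through both levels. The reciprocal of the tolerance therefore exceeds every fixed power of the number of joint actions, whereas for pure better responses it is at most linear in that number.
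\end{abstract}

\section{Introduction}\label{sec:intro}
A team that learns from terminal outcomes updates its actors many times, and every update rests on an imperfect estimate of who contributed. One would like to know that sufficiently accurate estimates never cost the team much of the success it has already achieved, however long training continues. The question is how accurate they must be.

\citet{bui2025} prove two results for their IMAP learner in which team size plays no role. The first bounds the gap between the local actor direction and the learned team gradient by a Q/V compatibility error $\varepsilon$. The second gives a floor on the true gradient for monotone read-once tasks of bounded coalition width. For a calibrated score, they obtain ascent whenever the error is below the floor.

For general outcomes the gradient can vanish, as it does for parity at the uniform policy. This alone does not rule out a useful guarantee. The success probability has only finitely many critical values, and a small error can cause losses only near them. What matters is whether the nearly critical policies can join into a path from high to low success. If agents instead take turns making pure better responses, payoff errors are amplified by at most $2^n$, the number of joint actions. We show that for gradient learning the worst-case amplification is about $n!$.

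The paper has three results, all in the one-decision binary model of Section~\ref{sec:setup}:
\begin{itemize}
\item \textbf{A guarantee for every outcome.} A signal floor holds outside a small set of success levels. It follows that no calibrated run loses more than $3n2^nn!\,\varepsilon$ (Theorem~\ref{thm:upper}).
\item \textbf{A matching collapse.} On a suitable task, time-dependent errors of size $n^{-(1-o(1))n}$ carry the team from almost certain success to almost certain failure (Theorem~\ref{thm:collapse}). This fixes the leading constant in the exponent. The errors cancel in the mixer, so IMAP's fitting losses cannot detect them.
\item \textbf{Recurring collapse from one fixed error.} A time-independent error of size $n^{-\Omega(n)}$ can produce a periodic orbit that sweeps almost all success levels (Theorem~\ref{thm:cycle}). This is an orbit of replicator dynamics in a game within $n^{-\Omega(n)}$ of an identical-interest game.
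\end{itemize}
The constructions use nonmonotone tasks, chosen errors, chosen initial policies and very long runs. They limit what can be proved from calibration, compatibility and exploration alone. They make no prediction about typical training.

\section{Related work}\label{sec:related}
\paragraph{Local credit and biased gradients.}
The model, the ideal local values and the Q-only shifts used below come from \citet{bui2025}. Their diagnostics show that large shifts can reverse the local direction at a frozen policy. We study the cumulative effect of tiny shifts. \citet{tadic2017} bound the limiting oscillation of the objective under biased gradient search, using Yomdin's theorem and {\L}ojasiewicz inequalities. Their constants depend on the objective. Our results show how large such constants must be for team objectives.

\paragraph{Near-potential games.}
\citet{candogan2013} study games whose unilateral payoff differences are within $\beta$ of those of a potential game. Their guarantee for better-response dynamics multiplies $\beta$ by the number of joint actions. Indeed, each better response lowers the potential by at most $\beta$, so erasing loops bounds the total loss by $2^n\beta$ for binary actions. The price of uncertainty of \citet{balcan2013} also measures accumulated perturbations along pure responses. Theorem~\ref{thm:cycle} shows that no bound of the form $2^{O(n)}\beta$ holds for replicator dynamics.

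\paragraph{Nearly critical values.}
\citet{whitney1935} constructed a $C^1$ function that varies along a path of critical points. \citet{kupka1965} filled an interval with critical values in infinite dimension by summing independent terms at different scales; see \citet{lerario2024} for recent extensions. \citet{yomdin1983} bounded the nearly critical values of polynomials. Our upper bound adapts the valley-curve method of \citet{dacunto2006}, using a multihomogeneous root count. The new work lies in the two constructions. The first combines Kupka's separation of scales with polynomial systems whose roots are permutations, as in the equilibrium counts of \citet{mckelvey1997}. The second uses the ill-conditioned matrices of \citet{alon1997}, which build on \citet{hastad1994}. It also uses frequency doubling, as in Nesterov's Chebyshev--Rosenbrock function \citep{gurbuzbalaban2012}.

\section{Training with calibrated local credit}\label{sec:setup}
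Agent $i\in\{1,\ldots,n\}$ independently draws $A_i\sim\operatorname{Bernoulli}(p_i)$, where $p_i=\operatorname{sigmoid}(\theta_i)$. A \emph{task} is any function $Y:\{0,1\}^n\to\{0,1\}$. We identify a function $f$ of the actions with its multilinear extension $f(p)=\E_pf(A)$, and write $\partial_i=\partial/\partial p_i$. The success probability, Fisher matrix and signal energy are
\begin{equation}
\mu=Y(p),\qquad F=\operatorname{diag}\big(p_i(1-p_i)\big),\qquad
\mathcal C=\|\nabla_\theta\mu\|_{F^{-1}}^2=\sum_ip_i(1-p_i)(\partial_i\mu)^2.
\label{eq:energy}
\end{equation}
Logarithms are natural unless a base is shown.

\paragraph{Local heads.}
We use the two-stage game in the signal diagnostic of \citet{bui2025}, with undiscounted full returns. The initial state is fixed. The next state records $A$ publicly and allows only no-ops. Agent $i$ has heads $q_{i,0}(A_i)$, $q_{i,1}(A)$ and $v_{i,1}(A)$, and a mixer weight $\alpha_i\ge0$, with $\sum_i\alpha_i=1$. Its implicit return and actor coordinate are
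\begin{equation}
G_i=q_{i,0}(A_i)+e_i(A),\qquad e_i=q_{i,1}-v_{i,1},\qquad
(g_L)_i=\alpha_i\E[(A_i-p_i)G_i].
\label{eq:local}
\end{equation}
The \emph{compatibility error} is $\varepsilon=\max_i(\max e_i-\min e_i)$. The learned objective is $J_{\widehat R}=\sum_i\alpha_i\E G_i$, differentiated with the heads held fixed. Here Theorem~1 of \citet{bui2025} reads
\begin{equation}
\|g_L-\nabla_\theta J_{\widehat R}\|_{F^{-1}}\le\varepsilon/2.
\label{eq:source}
\end{equation}
To see this case directly, note that the difference is a convex combination of the vectors $-\nabla_\theta e_j(p)$ with coordinate $j$ set to zero. By Bessel's inequality, each has norm at most $\sqrt{\operatorname{Var}e_j}\le\varepsilon/2$.

\paragraph{Runs.}
Heads are \emph{calibrated} at a policy if $\nabla_\theta J_{\widehat R}=\nabla_\theta\mu$ there. An \emph{$\varepsilon$-run} is a continuous, piecewise $C^1$ curve $\theta:[0,T]\to\mathbb R^n$ such that, at all but finitely many times,
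\begin{equation}
\dot\theta=F^{-1}g_L
\label{eq:flow}
\end{equation}
for heads that are calibrated at the current policy and have compatibility error at most $\varepsilon$. The heads may change with time, since IMAP refits them between policy updates. The duration $T$ is unrestricted.

\paragraph{Ideal heads and shifts.}
Our examples use only heads of the form
\begin{equation}
\alpha_i=\frac1n,\qquad q_{i,0}(a)=n\,\E_p[Y\mid A_i=a],\qquad
v_{i,1}=0,\qquad q_{i,1}=\phi_i,\qquad \sum_i\phi_i\equiv0.
\label{eq:ideal}
\end{equation}
We call these \emph{ideal heads with shift $\phi$}. Their mixed score is the sum of the exact local values at the current policy, so they are calibrated. The shift changes neither the mixed Q-function nor the mixed V-function. An actor trained on the mixed score would follow the exact natural gradient, and its success probability would never decrease.

\section{When local credit preserves the team outcome}\label{sec:theory}
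Fix $\delta,\rho\in(0,1/2)$. A run \emph{collapses} if it stays in $[\rho,1-\rho]^n$, starts with $\mu\ge1-\delta$ and ends with $\mu\le\delta$. The \emph{tolerance} $\varepsilon_n(\delta,\rho)$ is the infimum of those $\varepsilon$ for which some $n$-agent task has a collapsing $\varepsilon$-run.

\subsection{Available signal for arbitrary outcomes}
Equation~\eqref{eq:source} and Cauchy--Schwarz give, along any $\varepsilon$-run,
\begin{equation}
\dot\mu\ge\sqrt{\mathcal C}\,\big(\sqrt{\mathcal C}-\varepsilon/2\big).
\label{eq:ascent}
\end{equation}
A run can therefore fall through a success level only if some policy at that level has weak signal. The first theorem bounds the total length of such levels.

\begin{theorem}[Uniform loss bound]\label{thm:upper}
Let $\Gamma_n=5n2^nn!$. For every $n$-agent task and every $\beta\ge0$,
\begin{equation}
\operatorname{Leb}\big\{\mu(p):p\in[0,1]^n,\ \mathcal C(p)\le\beta^2\big\}\le\Gamma_n\beta.
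\label{eq:sard}
\end{equation}
Every $\varepsilon$-run satisfies
\begin{equation}
\boxed{\mu(p(0))-\mu(p(T))\le\Gamma_n\,\varepsilon/2.}
\label{eq:loss}
\end{equation}
\end{theorem}

No monotonicity, width bound or exploration floor is needed. Appendix~\ref{app:upper} contains the proof.

\subsection{Collapse at the factorial scale}
The factorial in Theorem~\ref{thm:upper} comes from counting complex roots. Nearly all of it is attained by a real run on a Boolean task.

\begin{theorem}[Factorial collapse]\label{thm:collapse}
Fix $\delta,\rho\in(0,1/2)$. There is a constant $C$ such that, for all large $n$, some $n$-agent task has a collapsing $\varepsilon$-run with
\begin{equation}
\boxed{\varepsilon=\exp(-n\log n+Cn\log\log n).}
\label{eq:collapse}
\end{equation}
The run uses ideal heads with a time-dependent shift, and $\mathcal C\le\varepsilon^2$ throughout. For every step size $\eta>0$, the same conclusion holds for the discrete updates $\theta_{t+1}=\theta_t+\eta F^{-1}g_L$.
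\end{theorem}

\begin{corollary}[Sharp exponent]\label{cor:sharp}
For fixed $\delta,\rho\in(0,1/2)$,
\[
\varepsilon_n(\delta,\rho)=n^{-(1+o(1))n}.
\]
In both \eqref{eq:sard} and \eqref{eq:loss}, the coefficient $\Gamma_n$ is optimal up to a factor $e^{O(n\log\log n)}$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives $\varepsilon_n\ge2(1-2\delta)/\Gamma_n$, and $\log\Gamma_n=n\log n+O(n)$. The run of Theorem~\ref{thm:collapse} loses at least $1-2\delta$ and visits every level in $[\delta,1-\delta]$ with $\mathcal C\le\varepsilon^2$.
\end{proof}

The construction makes the team a counter. A block of $m$ agents stores one of $m^{(1-o(1))m}$ digits in the \emph{order} of its action probabilities, and the success probability is close to the stored number. Blocks are paired so that each almost cancels the other's gradient. The remaining gradient is proportional to the product of their place values. We therefore pair the most significant block with the least significant, and continue inward. A controller of $o(n)$ agents performs the borrows at almost constant return. Appendix~\ref{app:counter} gives the details.

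\subsection{Recurring collapse under a fixed shift}
The shift in Theorem~\ref{thm:collapse} changes during training. At the cost of a constant in the exponent, it can be chosen once.

\begin{theorem}[Periodic collapse]\label{thm:cycle}
Fix $\delta,\rho\in(0,1/2)$. There is $c>0$ such that, for all large $n$, there are an $n$-agent task and a single shift $\phi$ of compatibility error at most $n^{-cn}$ with the following property. For ideal heads with shift $\phi$, the flow \eqref{eq:flow} has a periodic orbit in $[\rho,1-\rho]^n$ on which
\begin{equation}
\boxed{\max\mu\ge1-\delta,\qquad\min\mu\le\delta.}
\end{equation}
\end{theorem}

With a fixed shift, Equation~\eqref{eq:flow} becomes $\dot\theta_i=\partial_i(Y+\phi_i/n)$. This is replicator dynamics for the payoffs $Y+\phi_i/n$. In the same game, no sequence of pure better responses can turn a win into a loss, because $2^nn^{-cn}<1$ for large $n$.

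Here pairs of agents rotate on circles, and the outcome couples their angles by linear equations. An ill-conditioned $0/1$ matrix acts as a gear train, so a factorially small force on one circle moves the circle that controls success. Appendix~\ref{app:cycle} constructs the orbit.

\paragraph{Scope of the examples.}
Three restrictions of these examples cannot be removed. First, \eqref{eq:ascent} gives $\dot\mu\ge-\varepsilon^2/16$, so every collapse takes time at least $16(1-2\delta)/\varepsilon^2$. Second, under a fixed shift $\dot\theta_i$ does not depend on $\theta_i$. The flow then preserves volume in logit space, so no periodic orbit is attracting. Third, the tasks must be nonmonotone. For monotone $Y$, the Poincar\'e inequality gives
\[
\mu(1-\mu)\le\sum_ip_i(1-p_i)\partial_i\mu\le\tfrac12\sqrt{n\mathcal C},
\]
so no run with $\varepsilon<n^{-1/2}$ falls through $\mu=1/2$.

\section{Conclusion}\label{sec:conclusion}
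A credit bound that is independent of team size at each update does not give such a bound over training. For arbitrary Boolean outcomes and runs of unrestricted length, the worst-case compatibility tolerance is $n^{-(1+o(1))n}$, even with exact calibration and a constant exploration floor. For ideal heads with a fixed shift it is $n^{-\Theta(n)}$. We have not determined the leading constant in that case. The tolerance under random initialization or sampling noise also remains open.

\subsection*{Statement of Use of AI}
An AI system produced the results and text of this paper. No claim rests on numerical experiments.

\appendix
\section{Proof of the uniform loss bound}\label{app:upper}
We use the multihomogeneous B\'ezout bound \citep{morgan1987} in the following form. If $d$ polynomials in $d$ unknowns each have degree at most $k_j$ in the $j$th unknown, then they have at most $d!\,k_1\cdots k_d$ isolated common zeros in $\mathbb C^d$.

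\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\beta'>\beta$. For each relatively open face $\Omega$ of $[0,1]^n$, with free coordinates $I$ and dimension $d=|I|\ge1$, define
\[
\Psi_\Omega:\Omega\times\mathbb R\to\mathbb R^I,\qquad
\Psi_\Omega(p,\ell)=(\partial_i\mathcal C-\ell\,\partial_i\mu)_{i\in I}.
\]
By Sard's theorem there is $\nu\in\mathbb R^n$ with $\|\nu\|_1\le\beta'^2-\beta^2$ such that $\nu_I$ is a regular value of $\Psi_\Omega$ for every face. Each $Z_\Omega=\Psi_\Omega^{-1}(\nu_I)$ is then a smooth one-dimensional manifold, possibly empty. Let $Z'_\Omega$ be the part where $\mathcal C\le\beta'^2$.

Take a level $y$ in the set in \eqref{eq:sard}. After discarding a null set, we may assume that $y$ is neither a vertex value of $\mu$ nor a critical value of any $\mu|_\Omega$. Let $p$ minimize $\mathcal C(p)-\nu^\top p$ on the compact set $\{p\in[0,1]^n:\mu(p)=y\}$. Then $\mathcal C(p)\le\beta^2+\|\nu\|_1\le\beta'^2$. The Lagrange condition on the face containing $p$ gives $\ell$ with $(p,\ell)\in Z'_\Omega$. It therefore suffices to bound the measures of the sets $\mu(Z'_\Omega)$.

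On $Z'_\Omega$ we have $|\partial_i\mu|\le\beta'/\sqrt{p_i(1-p_i)}$. Let $N_i(s)$ count the points of $Z_\Omega$ with $p_i=s$. The one-dimensional area formula gives
\[
\operatorname{Leb}\mu(Z'_\Omega)\le\int_{Z'_\Omega}|d\mu|
\le\beta'\sum_{i\in I}\int_{Z_\Omega}\frac{|dp_i|}{\sqrt{p_i(1-p_i)}}
=\beta'\sum_{i\in I}\int_0^1\frac{N_i(s)\,ds}{\sqrt{s(1-s)}}.
\]
Almost every $s$ is a regular value of $p_i|_{Z_\Omega}$. At a point above such an $s$, the kernel of $D\Psi_\Omega$ is a line on which $dp_i\ne0$. The Jacobian of $\Psi_\Omega$ in the other $d$ variables is therefore invertible, so the point is an isolated complex solution of $\Psi_\Omega=\nu_I$ with $p_i=s$ fixed. These equations have degree at most two in each probability and at most one in $\ell$. Hence $N_i(s)\le d!\,2^{d-1}$ almost everywhere.

Since $\int_0^1ds/\sqrt{s(1-s)}=\pi$, summing over faces gives the bound
\[
\pi\beta'\sum_{d=1}^n\binom nd2^{n-d}\,d\cdot d!\,2^{d-1}
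\le\frac{\pi e}{2}\,n2^nn!\,\beta'\le\Gamma_n\beta'.
\]
Letting $\beta'\downarrow\beta$ proves \eqref{eq:sard}.

Now consider an $\varepsilon$-run and a level $y$ with $\mu(p(T))<y<\mu(p(0))$. Let $t$ be the last time at which $\mu=y$, so that $\mu<y$ afterwards. If $\mathcal C(p(t))>\varepsilon^2/4$, continuity and \eqref{eq:ascent} make $\mu$ increase just after $t$, a contradiction. Every such $y$ thus lies in the set in \eqref{eq:sard} with $\beta=\varepsilon/2$. This proves \eqref{eq:loss}.
\end{proof}

\section{From multilinear functions to tasks and heads}\label{app:tools}
Both constructions first produce a real-valued multilinear function and a small perturbation of its gradient. The next two lemmas convert the perturbation into a shift and the function into a Boolean task. Auxiliary symbols are local to each appendix.

\subsection{Realizing a perturbation by a shift}
\begin{lemma}[Shift realization]\label{lem:shift}
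Suppose $Y$ ignores agent $n$. For $i<n$, let $b_i$ be a function of the actions other than $A_i$ and $A_n$, with $|b_i|\le\beta$. There is a shift of compatibility error at most $2n^2\beta$ for which the ideal heads satisfy, at every policy,
\[
(F^{-1}g_L)_i=\partial_i\mu+b_i(p)\quad(i<n),\qquad(F^{-1}g_L)_n=0.
\]
\end{lemma}
\begin{proof}
Set $\phi_i=nA_ib_i$ for $i<n$ and $\phi_n=-\sum_{i<n}\phi_i$. Each is bounded by $n^2\beta$ in absolute value. For any $f$ we have $\E[(A_i-p_i)f]=p_i(1-p_i)\partial_if$. Equations~\eqref{eq:local} and~\eqref{eq:ideal} therefore give $(F^{-1}g_L)_i=\partial_i\mu+\partial_i\phi_i/n$. Finally, $\partial_i\phi_i=nb_i$ for $i<n$, while $\partial_n\mu=\partial_n\phi_n=0$.
\end{proof}

\subsection{Making the outcome Boolean}
Rounding to precision $n^{-n}$ with fair coins would require more than $n$ extra agents. Slightly biased coins are much more efficient, and their own gradients can be made small at the same time.

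\begin{lemma}[Boolean outcomes]\label{lem:boolean}
Fix $\delta_0\in(0,1/2)$. For every sufficiently large integer $d$ there are $w\le40d$ and $p^\circ\in[1/2,1/2+2^{-d}]$ with the following property. For every $n'$ and $J:\{0,1\}^{n'}\to[\delta_0,1-\delta_0]$ there is a task on $n'+w$ agents such that, whenever all new agents use probability $p^\circ$,
\[
|\mu-J|\le2^{-d^2},\qquad\partial_i\mu=\partial_iJ+\Delta_i(p)\quad\text{for every agent }i.
\]
Here $\Delta_i$ is a function of the original agents' actions, does not depend on $A_i$, and satisfies $|\Delta_i|\le2^{1-d^2}$.
\end{lemma}
\begin{proof}
Choose a prime $w\in[20d,40d]$. Put $M=2^d$, $t_0=1+1/M$ and $p^\circ=t_0/(1+t_0)$. For each $y\in[\delta_0,1-\delta_0]$ we construct a Boolean function $g_y$ on $w$ bits with
\begin{equation}
|g_y(p^\circ\mathbf1)-y|\le M^{-d},\qquad
|\partial_jg_y(p^\circ\mathbf1)|\le M^{-d}\quad(1\le j\le w).
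\label{eq:coins}
\end{equation}
Then $Y(a,z)=g_{J(a)}(z)$ proves the lemma. For an original agent, $\Delta_i$ is the $i$th partial derivative of $a\mapsto g_{J(a)}(p^\circ\mathbf1)-J(a)$. For the $j$th new agent it is $a\mapsto\partial_jg_{J(a)}(p^\circ\mathbf1)$.

For $0<k<w$, cyclic rotation divides the strings of weight $k$ into $\binom wk/w$ orbits of size $w$. Let $g_y$ accept $N_k$ of these orbits, with $N_0=N_w=0$. At a common probability $p$ with odds $t=p/(1-p)$,
\begin{equation}
g_y(p\mathbf1)-y=\frac{w}{(1+t)^w}\sum_{k=0}^w\Big(N_k-\frac yw\binom wk\Big)t^k.
\label{eq:odds}
\end{equation}
Start with $N_k=\lfloor y\binom wk/w\rfloor$. Write the resulting sum as $t^{k_0}U(t)$, where $k_0=\lceil w/3\rceil$. Its coefficients lie in $[-1,0]$, and $t_0^w\le2$ for large $d$. Thus $|U(t_0)|$ and $|U'(t_0)|$ are at most $2w(w+1)\le M$.

With $s=t-1$, define the integer polynomials
\[
P_j=(j+1)s^j-jMs^{j+1},\qquad Q_j=Ms^{j+2}-s^{j+1}\qquad(0\le j\le d).
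\]
At $t_0$ they satisfy $(P_j,P_j')=(M^{-j},0)$ and $(Q_j,Q_j')=(0,M^{-j})$. Expand $-U(t_0)$ and $-U'(t_0)$ in base $M$. This gives a combination $R$ of the $P_j$ and $Q_j$, with integer multipliers of absolute value at most $M$, such that
\[
|(U+R)(t_0)|\le M^{-d},\qquad|(U+R)'(t_0)|\le M^{-d}.
\]
As a polynomial in $t$, $R$ has degree at most $d+2$. Its coefficients are $O(d^2M^3)$, hence at most $M^4$ in absolute value.

Add the coefficients of $t^{k_0}R$ to the numbers $N_k$. Only indices in $[w/3,2w/3]$ change, and there $\binom wk\ge2^{w/3}\ge M^6$. Since $\delta_0M^6/w\ge M^4+1$ for large $d$, the new integers still lie in $[0,\binom wk/w]$.

The right side of \eqref{eq:odds} is now $wt^{k_0}(1+t)^{-w}(U+R)$. At $t_0$, the prefactor and its derivative are $O(w^22^{-w})$, and $dt/dp\le5$. So \eqref{eq:odds} and its $p$-derivative are both at most $M^{-d}$ in absolute value. By cyclic symmetry, each partial derivative of $g_y$ is $1/w$ times this derivative. This proves \eqref{eq:coins}.
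\end{proof}

We always apply the lemma with $\delta_0=\delta/4$ and $d=\lceil n^{2/3}\rceil$. It then adds $O(n^{2/3})$ agents, its errors are at most $2^{1-n^{4/3}}$, and $p^\circ\in[\rho,1-\rho]$ for large $n$.

\section{A counter with factorially many states}\label{app:counter}
\paragraph{Proof roadmap.}
We encode digits as permutations and build a multilinear function with a nearly stationary point for every digit string. A small family of modified functions connects consecutive points of a countdown. A controller then combines this family into one function.

Throughout, $n$ is large and implied constants may depend on $\delta$ and $\rho$. Put $r=1-2\rho$ and $m=\lfloor n/\log^4n\rfloor$. Let $K$ be the largest even integer with $Km\le n-n/\log n$. There are $K$ blocks of $m$ \emph{memory agents}. A memory agent with probability $p$ has coordinate $x=(2p-1)/r$. Thus $p\in[0,1]$ means $|x|\le1/r$, and $p\in[\rho,1-\rho]$ means $|x|\le1$.

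\subsection{Storing a digit in a permutation}
\begin{lemma}[Assignment values]\label{lem:assign}
For all large $m$ there are an integer $N\le m^m$ with $\log N\ge m\log m-O(m\log\log m)$ and a matrix $(c_{jl})\in[0,m^m]^{m\times m}$ such that every integer in $\{0,\ldots,N\}$ equals $\sum_jc_{j\sigma(j)}$ for some permutation $\sigma$.
\end{lemma}
\begin{proof}
Set $m_0=m-\lceil m/\log m\rceil$, $B=\lfloor m/(4\log^2m)\rfloor$ and $N=B^{m_0}-1$. This $N$ has the stated size. For $j\le m_0$ and $l\le m$, draw independent uniform labels $D_{jl}\in\{0,\ldots,B-1\}$.

Suppose that for some string $(d_j)\in\{0,\ldots,B-1\}^{m_0}$ the sets $\{l:D_{jl}=d_j\}$ have no distinct representatives. By Hall's theorem there are $s$ rows, a label for each, and $s-1$ columns outside which these rows never carry their labels. There are at most $m^{3s}$ such choices. Since $(m-m_0)/B\ge4\log m$, the probability of this event is at most
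\[
\sum_{s\ge1}m^{3s}(1-1/B)^{s(m-m_0)}\le\sum_{s\ge1}m^{-s}<1.
\]
Fix labels for which it does not occur. Put $c_{jl}=B^{j-1}D_{jl}$ for $j\le m_0$ and $c_{jl}=0$ otherwise. Given an integer, choose distinct representatives for its base-$B$ expansion and extend them to a permutation.
\end{proof}

Let $a_l=l/(2m)$ for $1\le l\le m$. On one block define the multilinear polynomials
\begin{equation}
u_l(x)=\frac{\prod_{j=1}^m(x_j-a_l)}{\prod_{l'\ne l}(a_{l'}-a_l)},\qquad
\psi(x)=\sum_{j,l}c_{jl}\frac{\partial u_l}{\partial x_j}(x).
\label{eq:block}
\end{equation}
For a permutation $\sigma$, let $x^\sigma=(a_{\sigma(1)},\ldots,a_{\sigma(m)})$. At this point $\partial u_l/\partial x_j$ is one if $\sigma(j)=l$ and zero otherwise. Hence, with $u=(u_1,\ldots,u_m)$,
\begin{equation}
u(x^\sigma)=0,\qquad \Pi_\sigma:=Du(x^\sigma)\text{ is a permutation matrix},\qquad
\psi(x^\sigma)=\sum_jc_{j\sigma(j)}.
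\label{eq:permutation}
\end{equation}

On $[-1/r,1/r]^m$, every numerator factor in \eqref{eq:block} has absolute value at most $2/r$. Every denominator factor has absolute value at least $1/(2m)$. So there is an integer $\Lambda$, with $m^m\le\Lambda\le m^{O(m)}$, that bounds $u$, $\psi$ and their first two derivatives on this box, in Euclidean and operator norms. Note that $K/\Lambda\to0$.

We will need a local inverse. If $\|v\|\le1/(4\Lambda)$, then for every $\sigma$ there is $x\in[-1,1]^m$ with
\begin{equation}
u(x)=v,\qquad\|x-x^\sigma\|\le2\|v\|.
\label{eq:inverse}
\end{equation}
Indeed, the closed ball of radius $2\|v\|$ about $x^\sigma$ lies in $[-1,1]^m$. On it, the map $x\mapsto x-\Pi_\sigma^\top(u(x)-v)$ has Lipschitz constant at most $2\Lambda\|v\|\le1/2$, and it moves the center by $\|v\|$. It is therefore a contraction of the ball, and its fixed point solves \eqref{eq:inverse}.

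\subsection{Making the stored digits nearly stationary}
Define the place values $\tau_h=\Lambda^{-8}N^{-h}$ for $0\le h\le K$. Pair each block $h\in\{1,\ldots,K/2\}$ with block $\bar h=K+1-h$. Writing $x$ and $y$ for their coordinates, set
\begin{equation}
W_h(x,y)=\Lambda^{-3}u(x)^\top u(y)+\tau_h\psi(x)+\tau_{\bar h}\psi(y).
\label{eq:pair}
\end{equation}
This function is multilinear, and $|W_h|\le2/\Lambda$ on $[-1/r,1/r]^{2m}$.

\begin{lemma}[Paired digits]\label{lem:pair}
For all $k,k'\in\{0,\ldots,N\}$ there is a point of $[-1,1]^{2m}$ at which
\[
\|\nabla W_h\|\le\tau_K/K,\qquad|W_h-\tau_hk-\tau_{\bar h}k'|\le\tau_K/K.
\]
\end{lemma}
\begin{proof}
Write $\tau=\tau_h$ and $\tau'=\tau_{\bar h}$. By Lemma~\ref{lem:assign} and \eqref{eq:permutation}, choose $\sigma,\sigma'$ with $\psi(x^\sigma)=k$ and $\psi(x^{\sigma'})=k'$. Use \eqref{eq:inverse} to solve
\[
u(x)=-\Lambda^3\tau'\,\Pi_{\sigma'}\nabla\psi(x^{\sigma'}),\qquad
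u(y)=-\Lambda^3\tau\,\Pi_\sigma\nabla\psi(x^\sigma)
\]
near $x^\sigma$ and $x^{\sigma'}$, respectively. The right sides have norms at most $\Lambda^4\tau'$ and $\Lambda^4\tau$, both below $1/(4\Lambda)$. Thus $\|x-x^\sigma\|\le2\Lambda^4\tau'$ and $\|y-x^{\sigma'}\|\le2\Lambda^4\tau$.

The choice of $u(y)$ cancels the leading term of the $x$-gradient:
\[
\nabla_xW_h=\Lambda^{-3}\big(Du(x)-\Pi_\sigma\big)^\top u(y)
+\tau\big(\nabla\psi(x)-\nabla\psi(x^\sigma)\big).
\]
Its norm is at most $2\Lambda^6\tau\tau'+2\Lambda^5\tau\tau'\le4\Lambda^6\tau\tau'$. The same bound holds for the $y$-gradient. The three terms of \eqref{eq:pair} give
\[
|W_h-\tau k-\tau'k'|\le\Lambda^5\tau\tau'+2\Lambda^5\tau\tau'+2\Lambda^5\tau\tau'.
\]
Because $h+\bar h=K+1$, we have $\tau\tau'\le\Lambda^{-8}\tau_K$. Both quantities in the lemma are therefore at most $8\Lambda^{-2}\tau_K\le\tau_K/K$.
\end{proof}

\subsection{Counting down}
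A \emph{configuration} is an integer vector $k=(k_0,\ldots,k_K)$ with $0\le k_0<\Lambda^8$ and $0\le k_h\le N$ for $h\ge1$. Its value is $\val(k)=\sum_{h=0}^K\tau_hk_h$. Fix one point from Lemma~\ref{lem:pair} for each pair of blocks and each pair of digits. These choices assign a memory position $x(k)\in[-1,1]^{Km}$ to every configuration. The leading digit $k_0$ will be held by the controller.

Start with $k_0=\lfloor(1-\delta/2)/\tau_0\rfloor$ and all other digits zero. In one \emph{move}, find the last nonzero digit $k_h$ and decrease it by one. If $h<K$, also set $k_{h+1}=N$. The value is unchanged when $h<K$ and falls by $\tau_K$ when $h=K$. At most $K$ consecutive moves leave it unchanged. Stop at the first configuration of value at most $\delta/2$.

For a configuration $k$ in this sequence and $I\subseteq\{1,\ldots,K/2\}$ with $|I|\le2$, define the \emph{landscape}
\begin{equation}
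f_{k,I}=\tau_0k_0+\sum_{h\in I}(\tau_hk_h+\tau_{\bar h}k_{\bar h})
+\sum_{h\in\{1,\ldots,K/2\}\setminus I}W_h.
\label{eq:landscape}
\end{equation}
It is multilinear in the memory coordinates and ignores the pairs in $I$. It has three further properties.
\begin{enumerate}
\item[(a)] It is determined by $I$, $k_0$ and at most four other digits. So there are at most $K^2\Lambda^8(N+1)^4=m^{O(m)}$ distinct landscapes.
\item[(b)] On $[-1/r,1/r]^{Km}$ we have $|f_{k,I}-\val(k)|\le K/\Lambda+2\tau_0$. For large $n$ its values therefore lie in $[\delta/3,1-\delta/3]$.
\item[(c)] At $x(k)$ it is within $\tau_K$ of $\val(k)$, and all its partial derivatives have absolute value at most $\tau_K$. This follows from Lemma~\ref{lem:pair}.
\end{enumerate}

Consider a move $k\to\tilde k$, and let $I$ index the at most two pairs whose digits change. Carry out the move in three phases:
\begin{enumerate}
\item With the memory at $x(k)$, switch the active landscape from $f_{k,\varnothing}$ to $f_{k,I}$.
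\item Slide the memory linearly from $x(k)$ to $x(\tilde k)$.
\item With the memory at $x(\tilde k)$, switch from $f_{k,I}$ to $f_{\tilde k,\varnothing}$.
\end{enumerate}
The slide changes only coordinates that $f_{k,I}$ ignores, so it changes neither the value nor the gradient of that landscape. By (c), every active landscape has partial derivatives of absolute value at most $\tau_K$ at the current memory position. At each switch, the two landscapes differ in value by at most $3\tau_K$.

\subsection{Switching between landscapes}
By (a), we can index the landscapes by the strings in $\{0,1\}^L$, allowing repetitions, with $L=O(m\log m)$. Let $f(z,x)$ be their multilinear interpolation in the index $z$.

The majority polynomial $\chi(s)=s_1s_2+s_1s_3+s_2s_3-2s_1s_2s_3$ equals zero at $(0,0,0)$ and one at $(1,1,1)$. Its gradient vanishes at these two \emph{rest points}. On $[0,1]^3$, both $\chi$ and its partial derivatives lie in $[0,1]$. Define
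\begin{equation}
J_0=(1-\zeta)f(z,x)+\zeta f(z',x),
\label{eq:controller}
\end{equation}
where the selector $\zeta$ and each coordinate of the registers $z,z'$ equals $\chi$ of its own triple of \emph{control variables}. There are $L'=3(2L+1)\le n$ control variables, and $J_0$ is multilinear in them and in $x$.

Between switches all triples are at rest, and the selected register indexes the active landscape. To switch, first move the other register to the new index. Then move the selector to its other rest point. Along the resulting path the derivatives of $J_0$ are as follows.
\begin{itemize}
\item A register derivative is zero, because either its triple is at rest or its register has weight zero.
\item A selector derivative is zero at rest. While the selector moves, it has absolute value at most $|f(z',x)-f(z,x)|\le3\tau_K$.
\item A memory derivative is a convex combination of derivatives of active landscapes, so it has absolute value at most $\tau_K$.
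\end{itemize}

It remains to implement the control variables within the exploration floor. Let $\operatorname{Maj}$ be the multilinear extension of majority on an odd number of agents. By Hoeffding's inequality, $O(\log n)$ agents suffice to make $\xi:=\operatorname{Maj}(\rho\mathbf1)\le n^{-2}$. Replace each control variable by
\[
s=\frac{\operatorname{Maj}(p)-\xi}{1-2\xi}
\]
on a fresh committee, and call the resulting multilinear function of all probabilities $J$. As a committee's common probability moves from $\rho$ to $1-\rho$, its variable increases from zero to one. The path above thus becomes a piecewise linear path of policies with all coordinates in $[\rho,1-\rho]$. By the chain rule,
\begin{equation}
|\partial_iJ|\le6\tau_K/r\quad\text{for every agent $i$, everywhere on the path.}
\label{eq:flat}
\end{equation}

For arbitrary committee probabilities, $|s|+|1-s|\le(1-2\xi)^{-1}$. Expand $J_0-1/2$ by multilinear interpolation in the control variables and apply (b). At every policy this gives
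\[
|J-\tfrac12|\le(1-2\xi)^{-L'}\big(\tfrac12-\tfrac\delta3\big)\le\tfrac12-\tfrac\delta4.
\]
The controller uses $O(m\log m\log n)=O(n/\log^2n)$ agents.

\subsection{Proof of Theorem~\ref{thm:collapse}}
\begin{proof}
Apply Lemma~\ref{lem:boolean} to $J$ and keep the new agents at $p^\circ$. The total number of agents is at most
\[
n-n/\log n+O(n/\log^2n)+O(n^{2/3})<n.
\]
Add ignored agents at probability $1/2$ to reach $n$. The path starts with $\mu=1-\delta/2+o(1)$ and ends with $\mu=\delta/2+o(1)$. By \eqref{eq:flat}, along it
\[
|\partial_i\mu|\le\beta_n:=6\tau_K/r+2^{1-n^{4/3}}.
\]
We have $Km=n-O(n/\log n)$ and $\log m=\log n-O(\log\log n)$. Lemma~\ref{lem:assign} therefore gives $K\log N\ge n\log n-O(n\log\log n)$. Since $\tau_K\le N^{-K}$, we can choose $C$ in \eqref{eq:collapse} so that $4n^2\beta_n\le\varepsilon$. In particular, $\mathcal C\le n\beta_n^2/4\le\varepsilon^2$ on the path.

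Traverse the path slowly enough that $|\dot\theta_i|\le\beta_n$ for all $i$. At each time, apply Lemma~\ref{lem:shift} to the constants $b_i=\dot\theta_i-\partial_i\mu$, which satisfy $|b_i|\le2\beta_n$. The resulting heads have compatibility error at most $\varepsilon$ and satisfy \eqref{eq:flow}. This is a collapsing $\varepsilon$-run.

For step size $\eta$, choose successive points $\theta_t$ along the path with $\|\theta_{t+1}-\theta_t\|_\infty\le\eta\beta_n$. Use the same argument with $b_i=(\theta_{t+1}-\theta_t)_i/\eta-\partial_i\mu$.
\end{proof}

\section{A periodic orbit under a fixed shift}\label{app:cycle}
Put $r=1-2\rho$ and $R=2/r>2$. For a polynomial $f=\sum_\nu c_\nu X^\nu$ in real variables, possibly with complex coefficients, define $\|f\|_r=\sum_\nu|c_\nu|r^{-|\nu|}$. This norm is submultiplicative. Implied constants may depend on $\delta$ and $\rho$.

\subsection{A nearly stationary closed curve}
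\citet{alon1997} prove that the largest possible absolute value of an entry of $B^{-1}$, over invertible $B\in\{0,1\}^{m\times m}$, is $m^{(1/2+o(1))m}$. Take a maximizing $B$. Permute its rows and columns so that $(B^{-1})_{11}$ is such an entry. Set $\tau=1/(B^{-1})_{11}$ and $\kappa_a=\tau(B^{-1})_{1a}$. For large $m$,
\begin{equation}
|\tau|\le m^{-m/3},\qquad\kappa_1=1,\qquad|\kappa_a|\le1,\qquad
\sum_a\kappa_aB_{aj}=\tau\mathbf1_{\{j=1\}}.
\label{eq:matrix}
\end{equation}

Let $L=\lceil\log_2(mR^{m+1})\rceil=O(m)$. Take complex variables $z_0,\ldots,z_L$ and $\zeta_1,\ldots,\zeta_m$, with $z_0=x_0+\mathrm iy_0$. Their real and imaginary parts form a vector $X\in\mathbb R^D$, where $D=2(L+1+m)$. With $M_a=\prod_j\zeta_j^{B_{aj}}$, define
\begin{align}
Q&=\sum_{j=0}^{L-1}2^{-j-1}\im(z_{j+1}\bar z_j^{\,2})
+2^{-L}\Big[\im(\bar z_LM_1)+\sum_{a=2}^m\kappa_a\im M_a\Big],\label{eq:gears}\\
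P&=\tfrac12y_0(3-|z_0|^2)+x_0Q.\nonumber
\end{align}
The real polynomial $P$ has degree at most three in each coordinate. Each complex variable has norm $R$. Hence $\|Q\|_r\le R^3+2^{-L}mR^{m+1}\le R^3+1$, and
\[
\|P\|_r\le\tfrac R4(3+R^2)+\tfrac R2(R^3+1)\le R^4.
\]
Let $w$ be $2^L$ times the first column of $B^{-1}$. Define a curve $X(s)\in[-1,1]^D$ by
\[
z_j=e^{\mathrm i2^js},\qquad\zeta_j=e^{\mathrm iw_js}.
\]
It is periodic because $w$ is rational.

\begin{lemma}[Gradient cancellation]\label{lem:gears}
On this curve, $P=y_0=\sin s$. The partial derivatives of $P$ in $(\re\zeta_1,\im\zeta_1)$ are
\[
2^{-L}\tau x_0\,(-\im\zeta_1,\ \re\zeta_1),
\]
and all other partial derivatives vanish.
\end{lemma}
\begin{proof}
The definition of $w$ gives $M_1=z_L$ and $M_a=1$ for $a\ge2$ on the curve. Every monomial inside an imaginary part in \eqref{eq:gears} therefore equals one. Thus $Q=0$ and $P=y_0$.

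Use polar coordinates in each complex variable. At a point where a monomial equals one, its imaginary part has zero radial derivatives. Its derivative in an angle is the exponent of that variable, counted negatively for a conjugate. The angular derivatives of $Q$ are therefore $-1$ for $z_0$ and $2^{-j}-2^{-j}=0$ for $z_j$ with $1\le j\le L$. For $\zeta_j$ the angular derivative is $2^{-L}\sum_a\kappa_aB_{aj}=2^{-L}\tau\mathbf1_{\{j=1\}}$, by \eqref{eq:matrix}.

At $|z_0|=1$, the first term of $P$ has radial derivative zero and angular derivative $x_0$. Since $Q=0$, the second term has gradient $x_0\nabla Q$. The two contributions for $z_0$ cancel, leaving only the angular derivative for $\zeta_1$.
\end{proof}

\subsection{From the polynomial to a team objective}
A \emph{layer} consists of $D$ agents, one for each coordinate of $X$. An agent with probability $p$ holds the value $(2p-1)/r$. Suppose $f$ has degree at most $k$ in each coordinate. Its \emph{polarization} on $k$ layers replaces each power $X_j^e$ by the average of all products of $e$ distinct copies of $X_j$. The result is multilinear and bounded by $\|f\|_r$ at every policy. When the layers agree, it equals $f$. By symmetry, its derivative there in any one copy of $X_j$ is $k^{-1}\partial f/\partial X_j$.

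For an odd $K\ge3$, take $K$ groups of three layers. Let $P_g$ be the polarization of $P$ on group $g$, and put
\[
J=\frac\delta4+\Big(1-\frac\delta2\Big)
\operatorname{Maj}_K\Big(\frac12+\frac{P_1}{2R^4},\ldots,\frac12+\frac{P_K}{2R^4}\Big).
\]
This function is multilinear, with values in $[\delta/4,1-\delta/4]$. When all layers agree, $J=\Phi(P)$ for a polynomial $\Phi$ of degree at most $K$ that does not depend on $m$. By the law of large numbers, we can fix $K=K(\delta,\rho)$ so that
\begin{equation}
\Phi(1)\ge1-\delta/2,\qquad\Phi(-1)\le\delta/2.
\label{eq:range}
\end{equation}

Suppose all layers are at $X(s)$, and agent $i$ holds coordinate $j$. Symmetry and the chain rule give
\begin{equation}
\partial_iJ=\frac{2}{3Kr}\,\Phi'(y_0)\,\frac{\partial P}{\partial X_j}(X(s))=S_j(X(s)).
\label{eq:residual}
\end{equation}
Here $S_j$ is the polynomial obtained by substituting the expressions in Lemma~\ref{lem:gears}. It has degree at most $K-1$ in each coordinate, and $\|S_j\|_r=O(|\tau|)$.

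\subsection{Proof of Theorem~\ref{thm:cycle}}
\begin{proof}
The construction uses $3KD=O(m)$ agents. Choose $m=\lfloor c_1n\rfloor$, with a constant $c_1>0$ small enough that this number is at most $n/2$. Apply Lemma~\ref{lem:boolean} to $J$, and add ignored agents to reach $n$.

Each complex coordinate of $X(s)$ rotates uniformly, so $X_j'(s)=U_j(X(s))$ for a linear function $U_j$. For $\omega>0$, let $s(t)$ solve
\[
\dot s=\omega\prod_{l=1}^D\big(1-r^2X_l(s)^2\big).
\]
The right side is positive and periodic in $s$. Hence $X(s(t))$ is periodic and traverses the whole curve. Place every layer at $X(s(t))$, the agents added by Lemma~\ref{lem:boolean} at $p^\circ$, and the ignored agents at $1/2$. This is a periodic curve in $[\rho,1-\rho]^n$.

An agent holding coordinate $j$ has logit $\log\frac{1+rX_j}{1-rX_j}$. Its logit velocity is therefore
\[
T_j(X)=2r\omega\,U_j(X)\prod_{l\ne j}(1-r^2X_l^2).
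\]
This polynomial has degree at most three in each coordinate. Fix $\omega$ so small that $\|T_j\|_r\le|\tau|$ for every $j$.

For an agent $i$ holding coordinate $j$, polarize $T_j-S_j$ on the $3K-1$ layers that do not contain $i$. This is possible because $3K-1\ge\max\{3,K-1\}$. Let $b_i$ be the result minus the function $\Delta_i$ of Lemma~\ref{lem:boolean}. Put $b_i=-\Delta_i$ for the agents at $p^\circ$, and $b_i=0$ for the ignored agents. Each $b_i$ is a fixed function that does not depend on $A_i$ or $A_n$, and
\[
|b_i|\le O(|\tau|)+2^{1-n^{4/3}}.
\]
By \eqref{eq:matrix}, Lemma~\ref{lem:shift} turns these functions into one shift of compatibility error at most $n^{-cn}$, for a constant $c>0$ and all large $n$.

On the periodic curve, Equation~\eqref{eq:residual} gives
\[
\partial_i\mu+b_i=(S_j+\Delta_i)+(T_j-S_j-\Delta_i)=T_j
\]
for an agent holding coordinate $j$. For every other agent, $\partial_i\mu+b_i=0$. The curve thus solves \eqref{eq:flow} exactly. On it, $\mu$ is within $2^{-n^{4/3}}$ of $\Phi(\sin s)$, so \eqref{eq:range} gives $\max\mu\ge1-\delta$ and $\min\mu\le\delta$.
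\end{proof}

\end{document}
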